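# The Cost of Pareto Front Identification from Noisy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

When the objectives of a design problem are expectations, a model evaluation returns one noisy copy of their values and gradients. Jones, Congedo and Le Maître observed numerically that pooling such single samples can locate a whole Pareto front cheaply. We determine how many evaluations the task requires. We consider $k$ objectives with bounded, Lipschitz gradients on the unit ball of $\mathbb R^d$, and a fresh sample of bounded variance at each evaluation. The output is a confidence band of width $\varepsilon$ around the entire front, with designs that attain it. Only evaluations are counted.

Without convexity, we give one method that is optimal problem by problem, up to logarithms and constants depending on $d$. Its cost is an explicit packing functional of the nearly optimal designs. The matching lower bound holds, under Gaussian noise, for all objectives that meet the regularity bounds with a factor two to spare. After almost every linear perturbation of the objectives, the cost is at most $\varepsilon^{-\max\{2,(k+1)/2\}}$, up to logarithms and a problem-dependent constant. For two or three objectives, this is the Monte Carlo rate at a single design.

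For convex objectives and $d\ge 2(k-1)$, the worst-case cost is
$$\varepsilon^{-2-\frac{k-1}{2}\left(1-\frac2d\right)}$$
up to a power of $\log(1/\varepsilon)$ depending only on $k$. In contrast with the single-objective case, the dimension enters the exponent. The hardest problems have Pareto sets that fill the design space. We also settle $d\le k-1$. For $k\le d<2(k-1)$ the displayed rate is proved only as an upper bound.

## 1 Notation

| Symbol | Description |
|---|---|
| $\mathcal X$ | Closed unit ball of $\mathbb R^d$ |
| $F,\ J_F$ | Random quantities $F=(f_1,\dots,f_k)$, $k\ge2$, and their Jacobian |
| $G$ | Objectives $g_i(x)=\mathbb E f_i(x,W)$ |
| $\Vert G\Vert$ | Smallest number bounding every $\nabla g_i$ and its Lipschitz constant on $\mathcal X$ |
| $a\preceq b,\ a\prec b$ | $a_i\le b_i$ for all $i$; $a_i<b_i$ for all $i$ |
| $\mathbf 1,\ \Delta^{k-1}$ | Vector of ones; simplex of weights |
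| $M(A,r)$ | Largest size of an $r$-separated subset of $A$ (mutual distances at least $r$) |
| $N$ | Number of evaluations made by a method |
| $c,\ C$ | Positive constants, depending only on their subscripts |

## 2 Introduction

Design under uncertainty leads to problems of the form
$$\min_{x\in\mathcal X}\ G(x)=\big(\mathbb E f_1(x,W),\dots,\mathbb E f_k(x,W)\big),$$
in which every evaluation of $F$ and $J_F$ is an expensive simulation. The decision maker wants all optimal trade-offs, together with a statement of their accuracy. We measure the suboptimality of a design with a standard merit function [21].

**Definition 1 (Pareto Gap).**
$$\Gamma(x)=\max_{x'\in\mathcal X}\min_i\big(g_i(x)-g_i(x')\big),\qquad \mathcal X_\eta=\{x\in\mathcal X:\Gamma(x)\le\eta\}.$$

Thus $\mathcal X_0$ is the set of weakly Pareto optimal designs.

**Definition 2 ($\varepsilon$-Identification).** A set $\mathcal I\subset\mathcal X\times\mathbb R^k$ is an $\varepsilon$-identification of $G$ if

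- (a) $G(x)\preceq y$ for every $(x,y)\in\mathcal I$;
- (b) for every $x'\in\mathcal X$, some $(x,y)\in\mathcal I$ has $y\preceq G(x')+\varepsilon\mathbf 1$.

Each reported vector $y$ comes with a design that performs at least as well. The true front lies between the boundary of the region dominated by the reported vectors and its translate by $-\varepsilon\mathbf 1$. An output that satisfies Definition 2 with high probability is therefore a simultaneous confidence band.

Most guarantees for stochastic multi-gradient methods concern a single Pareto optimal or stationary point [15, 4, 24]. Jones, Congedo and Le Maître [11] aim at the whole front. They explore it by transverse Brownian motion, draw one sample per step, and average the sampled values over nearest neighbors. They report large savings, but give no bound on the evaluations needed for a prescribed accuracy.

For convex objectives, classical approximation theory reduces the front to about $\varepsilon^{-(k-1)/2}$ scalar problems [6, 7]. Restarting stochastic approximation [16] for each of them costs $\varepsilon^{-(k+3)/2}$ evaluations, up to logarithms. Dong, Grigas and Gupta [5] avoid restarts by fitting the solution path in a basis. Statistical results such as [23] count data points that can be reused at every design, which is a different resource. Problem-dependent bounds are known when only values are observed, for finitely many designs [2] and for one Lipschitz objective [13, 3]. We borrow successive elimination from that literature. Hall and Yatchew [9] showed that integrating derivative data can improve regression rates, and we combine their idea with a multilevel allocation of samples [10].

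We pursue two aims:

1. Find the cost of identifying the front of each individual smooth problem, convex or not.
2. Find the worst-case cost when the objectives are known to be convex.

For the first aim, the answer is
$$T(G,\varepsilon)=\sup_{\varepsilon\le\eta\le1}\ \sup_{\sqrt\eta\le r\le1}\ \Big(\frac r\eta\Big)^2M(\mathcal X_\eta,r),\tag{1}$$
up to logarithms and constants depending on $d$ (Theorem 3). The upper bound assumes $\|G\|\le1$ and bounded variance. The lower bound assumes $\|G\|\le1/2$ and Gaussian noise. The reason for (1) is that two designs at distance $r$ can be compared to accuracy $\eta$ with $(r/\eta)^2$ gradient samples.

For the second aim, we give an algorithm and construct convex problems whose Pareto sets wind through the design space. Up to logarithms, the resulting powers of $1/\varepsilon$ are as follows.

| Problems satisfying Assumptions 3.1 and 3.2 | Exponent | Constants depend on |
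|---|---|---|
| Almost every linear perturbation (Theorem 4) | at most $\max\{2,\frac{k+1}2\}$ | the problem |
| Worst convex, $d\ge2(k-1)$ (Theorem 5) | $2+\frac{k-1}2(1-\frac2d)$ | $k$ |
| Worst convex, $d\le k-1$ (Theorem 5) | $\max\{2,\frac{d+2}2\}$ | $k$ |
| Worst nonconvex (Section 6.1) | $\max\{2,\frac{d+2}2\}$ | $k,d$ |

For two convex objectives and $d\ge2$ the exponent is $5/2-1/d$. For every $k$, restarting is polynomially suboptimal in each fixed dimension, and optimal up to logarithms once $d\ge\log(1/\varepsilon)$. To our knowledge, the characterization (1) and the dimension-dependent convex exponent are new.

## 3 Background: The Evaluation Model and Basic Estimates

**Assumption 3.1.** The objectives are differentiable and $\|G\|\le1$.

**Assumption 3.2.** An evaluation at $x\in\mathcal X$ returns $F(x,W)$ and $J_F(x,W)$ for a new independent copy of $W$. For all $i$ and $x$,
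$$\mathbb E\nabla f_i=\nabla g_i,\qquad \mathbb E(f_i-g_i)^2\le1,\qquad \mathbb E|\nabla f_i-\nabla g_i|^2\le1 .$$

As in [11], a sample of $W$ is used at one design only. Our lower bounds do not cover common random numbers. Let $\mathcal S$ be the class of problems satisfying both assumptions, and let $\mathcal C\subset\mathcal S$ consist of those with convex objectives.

**Definition 3 (Correct Method).** A method chooses its designs and its stopping time adaptively, possibly at random. It is $(\varepsilon,\delta)$-correct on a class if, on every problem of the class, it stops almost surely and returns an $\varepsilon$-identification with probability at least $1-\delta$.

A maximal $r$-separated subset of $A$ comes within $r$ of every point of $A$. By comparing volumes, a ball of radius $Rr$ holds at most $(2R+1)^d$ points that are $r$-separated. Hence
$$M(A,r)\le(2R+1)^dM(A,Rr),\qquad M(\mathcal X,r)\le(3/r)^d\quad(r\le1).\tag{2}$$

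### 3.1 Warm Up: Carrying a Value Along a Segment

**Lemma 1.** *Let $0<\tau\le1$ and $0<\delta\le1/2$. Each of the following can be estimated within $\tau$, simultaneously for all $i$, with probability at least $1-\delta$:*

1. *$g_i(x)$, from $C\tau^{-2}\log(k/\delta)$ evaluations;*
2. *$\nabla g_i(x)$, from $Cd\,\tau^{-2}\log(kd/\delta)$ evaluations;*
3. *$g_i(x')-g_i(x)$, from $C(r/\tau)^2\log(k/\delta)$ evaluations, if $|x-x'|\le r$ and $\tau\le r$.*

*Proof.* The median of means [17] estimates the mean of a real variable of variance at most $v$ within $\tau$, with failure probability $\delta$, from $C\lceil v/\tau^2\rceil\log(1/\delta)$ copies. Applied coordinatewise, this gives the first two statements. For the third, let $U$ be uniform on $[0,1]$. The vector
$$J_F\big(x+U(x'-x),W\big)(x'-x)$$
has mean $G(x')-G(x)$, and each coordinate has second moment at most $2r^2$. □

## 4 How a Hidden Dip Limits Every Method

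A correct method must rule out a small improvement near each nearly optimal design. To quantify this we use the Gaussian noise
$$f_i(x,W)=g_i(x)+W_0+\langle W_1,x\rangle,\qquad W_0\sim\mathcal N(0,\tfrac12),\quad W_1\sim\mathcal N(0,\tfrac1{2d}I),\tag{3}$$
with $W_0$ and $W_1$ independent. It satisfies Assumption 3.2. The dip of depth $a$ and diameter $r$ at $u$ is
$$b_u(x)=a\big(1-4|x-u|^2/r^2\big)_+^2 .$$
Direct differentiation gives
$$|\nabla b_u|\le4a/r,\qquad \operatorname{Lip}(\nabla b_u)\le32a/r^2.\tag{4}$$

**Lemma 2.** *Let $u_1,\dots,u_K\in\mathcal X$ be $r$-separated, with $\Gamma(u_j)+\varepsilon<a$ for all $j$. Let $\delta\le1/4$. If a method is $(\varepsilon,\delta)$-correct for $G$ and for every $G-b_{u_j}\mathbf 1$ under the noise (3), then on $G$*
$$\mathbb E N\ge\frac{K\min(r,1)^2}{200\,d\,a^2}\log\frac1\delta .$$
*If the method sees only values, then $\mathbb E N\ge K\log(1/\delta)/(4a^2)$.*

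*Proof.* Fix $j$, and write $b=b_{u_j}$ and $G'=G-b\mathbf 1$. An identification of $G'$ contains a pair $(x,y)$ with $y\preceq G(u_j)-(a-\varepsilon)\mathbf 1$. If it were also an identification of $G$, then $G(x)\preceq y$ would give $\Gamma(u_j)\ge a-\varepsilon$, which is false.

The event that the output identifies $G$ therefore has probability at least $1-\delta$ under $G$ and at most $\delta$ under $G'$. By data processing, the relative entropy of the two laws of the run is at least
$$(1-2\delta)\log\frac{1-\delta}\delta\ge\frac14\log\frac1\delta .$$

An evaluation of $G'$ at $x$ is an evaluation of $G$ with $(W_0,W_1)$ shifted by $(\langle\nabla b(x),x\rangle-b(x),\,-\nabla b(x))$. Its relative entropy is
$$\big(b(x)-\langle\nabla b(x),x\rangle\big)^2+d|\nabla b(x)|^2\le\frac{50\,d\,a^2}{\min(r,1)^2},$$
and it vanishes outside the open ball of radius $r/2$ around $u_j$.

Let $N_j$ count the evaluations in that ball. We may assume $\mathbb EN<\infty$. The chain rule for adaptive experiments, as used in [12], expresses the relative entropy of the run as the expected sum of those of its evaluations. Thus
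$$\frac{50\,d\,a^2}{\min(r,1)^2}\,\mathbb EN_j\ge\frac14\log\frac1\delta .$$
The balls are disjoint, so we can sum over $j$. With values only, the relative entropy of one evaluation is at most $b(x)^2\le a^2$, and the same argument applies. □

## 5 Proposed Approach: Integrating Gradients over a Tree

Lemmas 1 and 2 put the same price on a comparison at distance $r$. The following method pays that price once for each node of a tree that spans the surviving designs.

### 5.1 The Method

Let $\eta_s=4^{-s}$, and let $L$ be the largest integer with $\eta_L\ge\varepsilon$. Start from $A_0=\mathcal X$. For $s=0,\dots,L$, set $\tau_s=\eta_s/(32(s+4))$ and do the following with fresh evaluations.

1. For $j=0,\dots,s+3$, choose a maximal $2^{-j}$-separated subset $\mathcal N_j$ of $A_s$. Link each node of $\mathcal N_j$, $j\ge1$, to a node of $\mathcal N_{j-1}$ within distance $2^{1-j}$.
2. Estimate $G$ at each node of $\mathcal N_0$, and its increment along each link, within $\tau_s$. Summing along the links gives values $\widehat G(u)$ for $u\in\mathcal N_{s+3}$.
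3. At each $u\in\mathcal N_{s+3}$, estimate all gradients within $\sqrt{\eta_s}/8$, giving a matrix $\widehat J(u)$. For $x\in A_s$ with nearest node $u$, put $\widehat G_s(x)=\widehat G(u)+\widehat J(u)(x-u)$.
4. Obtain $A_{s+1}$ by removing from $A_s$ every $x$ for which some $x'\in A_s$ has $\widehat G_s(x')\prec\widehat G_s(x)-\frac{\eta_s}8\mathbf 1$.

The output is
$$\mathcal I=\Big\{\Big(x,\ \widehat G_L(x)+\frac{\eta_L}{16}\mathbf 1\Big):x\in A_{L+1}\Big\}.$$
By (2), the number of estimates never exceeds $C_d\varepsilon^{-d/2}$. We give each one the failure probability $\delta\varepsilon^d/C_d$. The method needs no knowledge of $T(G,\varepsilon)$.

### 5.2 Optimality on Each Problem

**Theorem 3.** *Let $0<\varepsilon\le1/2$ and $0<\delta\le1/4$.*

*a) The method is $(\varepsilon,\delta)$-correct on $\mathcal S$, and on every problem of $\mathcal S$*
$$\mathbb EN\le C_d\,T(G,\varepsilon)\,\log^4\frac1\varepsilon\,\log\frac k{\varepsilon\delta}.$$
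*With probability at least $1-\delta$ it also encloses the Pareto set: $\mathcal X_0\subset A_{L+1}\subset\mathcal X_\varepsilon$.*

*b) Let $\|G\|\le1/2$, with the noise (3). On this problem, every method that is $(\varepsilon,\delta)$-correct on $\mathcal S$ has*
$$\mathbb EN\ge c_d\,T(G,\varepsilon)\log\frac1\delta .$$

*Proof of a).* With probability at least $1-\delta\varepsilon^{d/2}$, all estimates are accurate. We work first on this event.

A value $\widehat G(u)$ is a sum of $s+4$ estimates, so its error is at most $\eta_s/32$. In step 3 we have $|x-u|\le\sqrt{\eta_s}/8$. The gradient error therefore contributes at most $\eta_s/64$, and the Taylor remainder at most $\eta_s/128$. Hence
$$|\widehat G_s-G|_\infty\le\eta_s/16\quad\text{on }A_s.\tag{5}$$

By (5), a removed point is strictly dominated. So $\mathcal X_0\subset A_s$ for all $s$. Now let $x\in A_s$ have $\Gamma(x)>\eta_s/4$, and let $x'$ attain the maximum in Definition 1. No design strictly dominates $x'$, so $x'\in\mathcal X_0\subset A_s$. By (5), $x'$ removes $x$. We conclude that
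$$\mathcal X_0\subset A_{s+1}\subset\mathcal X_{\eta_{s+1}}.$$

Since $\eta_{L+1}<\varepsilon$, this gives the enclosure. Property (a) of Definition 2 follows from (5). For (b), every $x'$ is weakly dominated by some $x\in\mathcal X_0$, whose reported vector exceeds $G(x)$ by at most $\eta_L/8<\varepsilon$.

Put $\lambda=\log(k/(\varepsilon\delta))$. By Lemma 1, stage $s$ costs at most
$$C_d\,\lambda\,(s+4)^2\sum_{j=0}^{s+3}\frac{4^{-j}}{\eta_s^2}\,|\mathcal N_j|.\tag{6}$$
This includes step 3, because $\eta_s^{-1}=4^{-s}\eta_s^{-2}$.

For $s\ge1$ we have $|\mathcal N_j|\le M(\mathcal X_{\eta_s},2^{-j})$. The terms with $j\le s$ are then at most $T(G,\varepsilon)$, and by (2) the last three are at most $17^d\,T(G,\varepsilon)$. For $s=0$ the sum is at most $C_d$. Taking $\eta=\varepsilon$ and $r=1$ in (1) shows that $T(G,\varepsilon)\ge\varepsilon^{-2}$. The total is therefore at most $C_d\lambda(L+4)^4\,T(G,\varepsilon)$.

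On the complementary event, (2) and (6) bound the cost by $C_d\lambda(L+4)^4\varepsilon^{-2-d/2}$. That event has probability at most $\varepsilon^{d/2}$, so its contribution to $\mathbb EN$ obeys the same bound. □

*Proof of b).* Fix $\eta$ and $r$ as in (1). By (2), $\mathcal X_\eta$ contains at least $49^{-d}M(\mathcal X_\eta,r)$ points that are $24r$-separated. Use dips of depth $3\eta$ and diameter $24r$ at these points. Since $\eta\le r^2\le r$, both bounds in (4) are at most $1/2$, and the perturbed problems belong to $\mathcal S$. Lemma 2 gives
$$\mathbb EN\ge c_d\,(r/\eta)^2M(\mathcal X_\eta,r)\log(1/\delta).$$
Take the supremum over $\eta$ and $r$. □

## 6 Examples and Typical Problems

### 6.1 Quadratic and Flat Objectives

Up to scaling and constants, the test problem of [11] is a case of $g_i(x)=|x-a_i|^2/8$ with $a_i\in\mathcal X$. Here $\mathcal X_0$ is the convex hull of the $a_i$. Let $p\le k-1$ be its dimension. Comparing $x$ with its projection on $\mathcal X_0$ gives $\Gamma(x)\ge\operatorname{dist}(x,\mathcal X_0)^2/8$. Thus $M(\mathcal X_\eta,r)$ has order $r^{-p}$ for $\sqrt\eta\le r\le 1$, and
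$$T(G,\varepsilon)\asymp\varepsilon^{-\max\{2,\,1+p/2\}} .$$

Gradients are essential for this rate. Under the noise (3), a method that is correct on $\mathcal S$ and sees only values needs order $\varepsilon^{-2-p/2}$ evaluations. This follows from the last statement of Lemma 2, with dips of depth $3\varepsilon$ and diameter $24\sqrt\varepsilon$.

At the other extreme, (2) gives $T(G,\varepsilon)\le3^d\varepsilon^{-\max\{2,1+d/2\}}$ for every $G$. Constant objectives attain this order, so it is the worst case over $\mathcal S$.

### 6.2 Almost Every Problem Is as Cheap as the Quadratic One

That Pareto critical sets typically have dimension at most $k-1$ is an idea going back to Smale [18]. We need a quantitative form that uses only Lipschitz gradients.

**Theorem 4.** *Let $\|G\|\le1$, and put $G_V(x)=G(x)+Vx$ for $V\in\mathbb R^{k\times d}$. For Lebesgue almost every $V$ with $\|G_V\|\le1$, there is a finite $C_{G,V}$ such that*
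$$T(G_V,\varepsilon)\le C_{G,V}\,\varepsilon^{-\max\{2,(k+1)/2\}}\log^2\frac1\varepsilon\qquad\text{for all }0<\varepsilon\le\tfrac12 .$$

*Proof.* The rows $v_i$ of an admissible $V$ have norm at most $2$. Draw them independently and uniformly from the ball of radius $2$, and write $g_i^V$ for the perturbed objectives. The gap $\Gamma$ and the sets $\mathcal X_\eta$ refer to $G_V$.

Fix $r\le1/4$, a maximal $r$-separated subset $\mathcal N$ of $\mathcal X$, and an $r$-net of $\Delta^{k-1}$ in the $\ell^1$ norm with at most $C_kr^{1-k}$ points. For $u\in\mathcal N$, let $\Pi_u$ be the identity if $|u|\le1-2r$, and the orthogonal projection on $u^\perp$ otherwise. Call $u$ *flagged* if some $\alpha$ in the net satisfies
$$\Big|\Pi_u\sum_i\alpha_i\nabla g_i^V(u)\Big|\le6r .$$
Let $Y_r$ be the number of flagged points.

Each $\alpha$ has a coordinate $\alpha_i\ge1/k$, and $\Pi_uv_i$ has a bounded density on the range of $\Pi_u$. If this range has dimension $d'\in\{d-1,d\}$, then $u$ is flagged with probability at most $C_{k,d}\,r^{1-k+d'}$. There are at most $C_dr^{-d'}$ points $u$ of that type. Hence $\mathbb EY_r\le C_{k,d}\,r^{1-k}$.

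Suppose that $\|G_V\|\le1$, that $u$ is not flagged, and that $x\in\mathcal X$ has $|x-u|\le r$. The convex hull of the vectors $\Pi_u\nabla g_i^V(u)$ is at distance more than $5r$ from the origin. So a unit vector $w$ in the range of $\Pi_u$ has $\langle\nabla g_i^V(u),w\rangle<-5r$ for all $i$.

Let $x'$ be the projection of $x+rw$ on $\mathcal X$. Either $x+rw\in\mathcal X$, or $w\perp u$ and $|x+rw|^2\le1+3r^2$. In both cases $|x'-x-rw|\le\frac32r^2$ and $|x'-x|\le r$. The segment from $x$ to $x'$ stays within $2r$ of $u$, so
$$g_i^V(x')-g_i^V(x)\le-5r^2+\tfrac32r^2+2r^2<-r^2\qquad\text{for all }i.$$
Thus $\Gamma(x)>r^2$. It follows that $\mathcal X_{r^2}$ is covered by $Y_r$ balls of radius $r$.

The series $\sum_{j\ge2}j^{-2}2^{-j(k-1)}Y_{2^{-j}}$ has finite mean, so it converges almost surely. Round $r$ up to a power of two, and use (2) when $r>1/4$. This gives, almost surely,
$$M(\mathcal X_\eta,r)\le C_{G,V}\,r^{1-k}\log^2(2/r)\qquad\text{whenever }\sqrt\eta\le r\le1 .$$
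Substitute in (1). □

When $d\ge k-1$, the quadratic example with affinely independent $a_i$ in the interior of $\mathcal X$ shows that this exponent cannot be lowered.

## 7 For Convex Problems the Exponent Depends on the Dimension

Let $N^*(\varepsilon)$ be the infimum, over methods that are $(\varepsilon,1/4)$-correct on $\mathcal C$, of the worst value of $\mathbb EN$ on $\mathcal C$. Put
$$m=\min(k-1,d),\qquad \gamma(k,d)=2+\frac m2\Big(1-\frac2d\Big)_+,\qquad \ell=\lceil\log(1/\varepsilon)\rceil .$$

**Theorem 5.** *For each $k\ge2$ there are $C_k$ and $\varepsilon_k>0$ such that the following hold for all $0<\varepsilon\le\varepsilon_k$.*

*a) For every $d\ge1$, $\ N^*(\varepsilon)\le\ell^{C_k}\,\varepsilon^{-\gamma(k,d)}$.*

*b) If $d\ge2(k-1)$ or $d\le k-1$, then $\ N^*(\varepsilon)\ge\ell^{-C_k}\,\varepsilon^{-\gamma(k,d)}$.*

The constants do not depend on $d$, which may grow with $1/\varepsilon$. For the upper bound we reduce the front to scalar problems, solve these from approximate values alone, and obtain all the values from one tree of gradient integrals. For the lower bound we spread the solutions of the scalar problems as far apart as the ball allows.

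### 7.1 Sharing Evaluations Between Scalar Problems

The first lemma is a form of Dudley's construction [6] that tolerates inexact minimizers. Define
$$H(w)=\max_{\alpha\in\Delta^{k-1}}\Big(\langle\alpha,w\rangle-\tfrac12|\alpha|^2\Big),\qquad \psi_z(x)=H\big(G(x)-z\big).$$
The function $H$ is convex, differentiable, nondecreasing in each coordinate and $1$-Lipschitz in the sup norm. It satisfies $H(w+t\mathbf 1)=H(w)+t$. For a problem in $\mathcal C$, each $\psi_z$ is therefore convex, differentiable and $1$-Lipschitz.

**Lemma 6.** *Let the $g_i$ be convex with $|g_i|\le2$. Let $Z$ be a finite $\sqrt\tau$-net of $[-5,5]^{k-1}\times\{0\}$. Suppose that a finite set $P\subset\mathcal X$ contains a $2\tau$-minimizer of $\psi_z$ for every $z\in Z$, and that $|\widehat G-G|_\infty\le\tau$ on $P$. Then the convex hull of $\{(x,\widehat G(x)+\tau\mathbf 1):x\in P\}$ is a $5\tau$-identification.*

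*Proof.* Property (a) follows from Jensen's inequality. For (b), fix $x'\in\mathcal X$ and $\alpha\in\Delta^{k-1}$. Since $G(x')-\alpha\in[-3,2]^k$, there are $z\in Z$ and $t\in\mathbb R$ such that $z'=z+t\mathbf 1$ satisfies $|G(x')-z'-\alpha|\le\sqrt\tau$.

Let $x\in P$ be a $2\tau$-minimizer of $\psi_z$, and hence of $\psi_{z'}$. For every $w$,
$$H(w)\le\tfrac12|w|^2=\langle\alpha,w\rangle-\tfrac12|\alpha|^2+\tfrac12|w-\alpha|^2 .$$
Consequently
$$\langle\alpha,G(x)-z'\rangle-\tfrac12|\alpha|^2\le\psi_{z'}(x)\le\psi_{z'}(x')+2\tau\le\langle\alpha,G(x')-z'\rangle-\tfrac12|\alpha|^2+3\tau .$$
Thus $\max_\alpha\min_{x\in P}\langle\alpha,G(x)-G(x')\rangle\le3\tau$. By the minimax theorem, a convex combination of the vectors $G(x)$, $x\in P$, is $\preceq G(x')+3\tau\mathbf 1$. The reported vectors add at most $2\tau$. □

The exponent in the next lemma is the one familiar from sums of squared edge lengths of spanning trees [19].

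**Lemma 7.** *Let $d\ge2$ and $0<\eta,\delta\le1/2$. Any $Q$ adaptively chosen requests for values of $G$ can all be answered within $\eta$ in the sup norm, with probability at least $1-\delta$, using at most*
$$C\,Q^{1-2/d}\,\eta^{-2}\log^3\frac1\eta\,\log\frac{kQ}{\eta\delta}$$
*evaluations.*

*Proof.* Let $J=\lceil\log_2(2/\eta)\rceil$ and $\mathcal N_0=\{0\}$. For $1\le j\le J$, let $\mathcal N_j$ be a maximal $2^{-j}$-separated subset of $\mathcal X$, linked to $\mathcal N_{j-1}$ as in Section 5.1.

Answer a request with the estimated value at the nearest node of $\mathcal N_J$. This is the estimate of $G(0)$ plus the estimated increments along the path to that node. Each of these quantities is estimated once, when first needed, with accuracy $\eta/(2J+2)$ and conditional failure probability $\delta/(QJ+1)$. If no estimate fails, every answer has error at most $2^{-J}+\eta/2\le\eta$.

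The number of links used at level $j$ is at most
$$\min\{Q,(3\cdot2^j)^d\}\le Q^{1-2/d}\,(3\cdot2^j)^2 .$$
By Lemma 1, each costs at most $C4^{-j}J^2\eta^{-2}\log(kQ/(\eta\delta))$. Sum over the levels. □

**Lemma 8.** *Let $d\ge2$ and $0<\tau\le1$, and let $\psi$ be convex, differentiable and $1$-Lipschitz on $\mathcal X$. A $2\tau$-minimizer of $\psi$ can be found from $Cd^7\log(2/\tau)$ values of $\psi$ on $\mathcal X$, each with an arbitrary error of at most $\tau/(2^{12}d^5)$.*

This is the pyramid method of Nemirovski and Yudin [17]; see also [1]. Appendix A proves the version stated here.

*Proof of Theorem 5 a).* If $d\le k-1$, then $\gamma=\max\{2,1+d/2\}$, and Theorem 3 with Section 6.1 gives the bound. Assume $d\ge k$, so that $m=k-1$.

Estimate $G(0)$ within $1$, with failure probability $1/12$, and subtract the estimate from $G$. We may then assume $|g_i|\le2$. Apply Lemma 6 with $\tau=\varepsilon/5$ and $|Z|\le C_k\varepsilon^{-m/2}$. In both cases below, the run is halted if it exceeds the stated budget.

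Suppose $d\le\ell$. Minimize each $\psi_z$ by Lemma 8, and request $G$ at the points found. This makes $Q\le C_k\ell^8\varepsilon^{-m/2}$ requests, at accuracy $\eta=\tau/(2^{12}d^5)$. Lemma 7 with $\delta=1/12$ answers them with at most $\ell^{C_k}\varepsilon^{-\gamma}$ evaluations.

Suppose $d>\ell$. Minimizing $\psi_z$ is a convex-concave saddle problem on $\mathcal X\times\Delta^{k-1}$. One evaluation gives unbiased estimates of both partial gradients, with second moments at most $C_k$. On domains of bounded diameter, averaged stochastic gradient descent-ascent then has expected duality gap at most $C_k/\sqrt n$ after $n$ steps [16, Section 3]. By Markov's inequality, $C_k\tau^{-2}$ steps give a $2\tau$-minimizer with probability at least $1/2$.

Repeat this $\lceil\log_2(12|Z|)\rceil$ times for each $z$, and let $P$ contain all the results. Estimate $G$ on $P$ by Lemma 1, with total failure probability $1/12$. The overall failure probability is at most $1/4$, and the cost is at most
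$$C_k\ell^2\varepsilon^{-2-m/2}=C_k\ell^2\,\varepsilon^{-m/d}\,\varepsilon^{-\gamma}.$$
Since $d>\ell$, we have $\varepsilon^{-m/d}\le e^m$. □

### 7.2 A Pareto Set That Fills the Design Space

Until the end of the proof of Lemma 10, assume $d\ge2(k-1)$, so that $m=k-1$ and $q=d-m\ge m$. For an integer $n\ge1$ put
$$h=\frac{n^{-m/d}}{16},\qquad \Lambda=\big(2m3^m(1+\log n)\big)^{1/m},\qquad \rho=4h\Lambda .$$
We first fold an $m$-dimensional grid so that neighbors stay close and few points collide.

**Lemma 9.** *There are vectors $\sigma_z\in\mathbb R^q$, indexed by $z\in\{1,\dots,n\}^m$, with $|\sigma_z|\le1/2$ and $|\sigma_z-\sigma_w|\le\sqrt m\,\rho\,|z-w|$. They can be chosen together with a set of at least $n^m/2$ indices, any two of which satisfy*
$$|z-w|_\infty>hn\qquad\text{or}\qquad|\sigma_z-\sigma_w|>h/\sqrt d .$$

*Proof.* Let $D(u)=\operatorname{dist}(u,\mathbb Z)$. Draw $B_1,\dots,B_q$ uniformly from $[0,\rho]^m$ and $\theta_1,\dots,\theta_q$ uniformly from $[0,1]$, all independently. Set
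$$\sigma_z=q^{-1/2}\big(D(\langle B_j,z\rangle+\theta_j)\big)_{j=1}^q .$$
The two upper bounds hold for every draw. Say that $z\ne w$ *collide* if $|z-w|_\infty\le hn$ and all $q$ corresponding values of $D$ differ by at most $h$.

Fix $j$, and write $u=\langle B_j,z\rangle+\theta_j$ and $u'=\langle B_j,w\rangle+\theta_j$. If $|D(u)-D(u')|\le h$, then $D(u+u')\le h$ or $D(u-u')\le h$. The first event has probability $2h$, because $u+u'$ is uniform modulo $1$.

For the second event, condition on all coordinates of $B_j$ except one at which $|z_i-w_i|$ is largest. Then $u-u'$ is uniform on an interval of length $\rho|z-w|_\infty$, so the event has probability at most $2h+2h/(\rho|z-w|_\infty)$. The two probabilities add up to at most $\max\{8h,(\Lambda|z-w|_\infty)^{-1}\}$. By independence, and since $q\ge m$,
$$\mathbb P(z,w\text{ collide})\le(8h)^q+(\Lambda|z-w|_\infty)^{-m}.$$

For fixed $z$, at most $(3hn)^m$ indices $w\neq z$ have $|z-w|_\infty\le hn$. At most $2m(3i)^{m-1}$ have $|z-w|_\infty=i$. The expected number of indices colliding with $z$ is thus at most
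$$n^m(8h)^d+\Lambda^{-m}\,2m3^{m-1}(1+\log n)\le2^{-d}+\tfrac13\le1 .$$
Some draw therefore has at most $n^m/2$ colliding pairs. Delete one index from each pair. □

We now make the folded grid Pareto optimal. Interpolation by conjugation is the standard tool for this [20, 22].

**Lemma 10.** *Let $r=h/(2m\sqrt d)$ and $\mu=(1+16m^3n^2\rho^2)^{-1}$. There is $G$ with $\|G\|\le1/2$ whose objectives are $\mu/16$-strongly convex and for which $M(\mathcal X_0,r)\ge n^m/2$.*

*Proof.* Put $t_z=z/(4mn)$, $p_z=(t_z,0)$ and $u_z=(t_z,\sigma_z)$. By Lemma 9,
$$\mu|u_z-u_w|^2\le|t_z-t_w|^2.\tag{7}$$
Define a $\mu$-strongly convex function on $\mathbb R^d$ by
$$\varphi(u)=\max_z\Big(\langle p_z,u\rangle-\tfrac12|t_z|^2+\tfrac\mu2|u-u_z|^2\Big).$$
At $u_w$, the term of index $z$ equals $\frac12\big(|t_w|^2-|t_z-t_w|^2+\mu|u_z-u_w|^2\big)$. By (7), the maximum is attained at $z=w$. Hence $p_w\in\partial\varphi(u_w)$.

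Let $g(x)=\min_u\big(\varphi(u)+\frac12|x-u|^2\big)$ be the Moreau envelope. Its conjugate is $\varphi^*+\frac12|\cdot|^2$. So $\nabla g$ is $1$-Lipschitz, $g$ is strongly convex with modulus $\mu/(1+\mu)\ge\mu/2$, and
$$\nabla g(x_z)=p_z\qquad\text{at}\quad x_z=u_z+p_z=(2t_z,\sigma_z)\in\mathcal X .$$
In particular $|\nabla g|\le3$ on $\mathcal X$.

Writing $e_i$ for the coordinate vectors, take
$$g_i(x)=\tfrac18\big(g(x)-\langle e_i,x\rangle\big)\quad(i\le m),\qquad g_k(x)=\tfrac18g(x).$$
These objectives have the stated regularity. The weights $(t_z,1-\sum_it_{z,i})$ lie in $\Delta^{k-1}$ and give the scalarization $\frac18(g-\langle p_z,\cdot\rangle)$, which is minimal at $x_z$. Thus $x_z\in\mathcal X_0$. For two indices retained in Lemma 9,
$$|x_z-x_w|\ge\min\{h/(2m),\,h/\sqrt d\}\ge r .\qquad\square$$

*Proof of Theorem 5 b).* Take $\varepsilon_k$ small enough that $\ell\ge2k$.

Suppose first that $2(k-1)\le d\le\ell$. Use Lemma 10 with $n=\lfloor\varepsilon^{-1/2}/\ell^2\rfloor$. We have $3\le\Lambda\le C_k\ell$ and $n\rho=n^{1-m/d}\Lambda/4\ge3/4$. Therefore, for small $\varepsilon_k$,
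$$\mu r^2\ge\frac{c_k}{d\,n^2\Lambda^2}\ge c_k\,\ell\,\varepsilon\ge1024\,\varepsilon .$$

Place dips of depth $2\varepsilon$ and diameter $r$ at the separated Pareto points. By (4), their gradients have norm at most $1/2$ and Lipschitz constant at most $64\varepsilon/r^2\le\mu/16$. Subtracting any one of them leaves the problem in $\mathcal C$. Lemma 2 now gives
$$N^*(\varepsilon)\ge c\,\frac{n^mr^2}{d\,\varepsilon^2}\ge c_k\,\frac{n^{m(1-2/d)}}{d^2\varepsilon^2}\ge\ell^{-C_k}\varepsilon^{-\gamma(k,d)} .$$

Suppose next that $d>\ell$. Composing with the coordinate projection turns a problem in dimension $\ell$ into one in dimension $d$, with the same attainable values. A method for dimension $d$ thus yields a method for dimension $\ell$ of the same cost. Since $\gamma(k,d)-\gamma(k,\ell)\le m/\ell$, the previous bound carries over with the loss of a factor $e^m$.

Finally let $d\le k-1$. Take $g_i(x)=\frac18(\frac12|x|^2-\langle e_i,x\rangle)$ for $i\le d$, and $g_i(x)=\frac1{16}|x|^2$ for $i>d$. These objectives are $\frac18$-strongly convex, and $\mathcal X_0$ contains the simplex with vertices $0,e_1,\dots,e_d$. By (4), dips of depth $2\varepsilon$ and diameter $r\ge24\sqrt\varepsilon$ keep the problem in $\mathcal C$. Lemma 2 gives $c_k\varepsilon^{-2}$ for $r=1$, and $c_k\varepsilon^{-1-d/2}$ for $r=24\sqrt\varepsilon$. □

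## 8 Conclusion

With smooth objectives and one fresh sample per evaluation, the cost of a Pareto front is governed by the arrangement of the nearly optimal designs, through the functional (1). For almost every linear perturbation of a problem with two or three objectives, the whole front can be certified at the Monte Carlo rate $\varepsilon^{-2}$, up to logarithms and a problem-dependent constant. This gives a precise form to the savings sought in [11]. Convexity alone does not guarantee that rate: two convex objectives can require $\varepsilon^{-5/2+1/d}$ evaluations, up to logarithms, in every dimension $d\ge2$.

We have not determined the convex exponent for $k\le d<2(k-1)$. This range is empty for two objectives and consists of $d=3$ for three. We have also made no attempt to limit the arithmetic between evaluations, and the constants in Theorem 3 grow exponentially with $d$.

## A Appendix: Minimization from Inexact Values

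*Proof of Lemma 8.* Write $\widehat\psi$ for the reported values and $\eta=\tau/(2^{12}d^5)$. Let $S=\{x\in\mathcal X:\psi(x)\le\min\psi+\tau\}$. This set contains a homothetic copy of $\mathcal X$ of ratio $\tau/2$.

We run the ellipsoid method [17, 14] from $\mathcal X$. In each round we use affine coordinates in which the current ellipsoid is the unit ball $B$. We find a unit vector $u$, and enclose $\{x\in B:\langle x,u\rangle\le1/(2d)\}$ in a new ellipsoid. Such a shallow cut multiplies the volume by at most $e^{-1/(20d)}$ [8, Section 3.3].

Some rounds also record a candidate point. We show that if $S\subset B$, then either the cut preserves $S$ or the candidate lies in $S$. Put $R=1/(4d)$ and $\theta=1/(8d^{3/2})$.

If some point of $RB$ lies outside $\mathcal X$, a separating hyperplane gives $u$ with $\langle x,u\rangle\le R$ on $\mathcal X$. This cut preserves $S$.

Otherwise, start at the vertex $c$ of the cross-polytope $\operatorname{conv}\{\pm Re_i\}$ with the largest reported value. Given $c$, put $\rho=|c|$ and $u=c/\rho$, and choose an orthonormal basis $w_1,\dots,w_{d-1}$ of $u^\perp$. Evaluate the points
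$$c'=(1-\theta^2)c\pm\theta\rho\,w_i .$$
If one of them has $\widehat\psi(c')>\widehat\psi(c)+2\eta$, move there and repeat. If none does, record $c$ and cut with $u$.

After any move, $\psi(c)$ exceeds the values of $\psi$ at all the vertices. By convexity, $c$ is then outside the cross-polytope, so $\rho\ge R/\sqrt d$ throughout. Each move multiplies $\rho^2$ by $1-\theta^2+\theta^4\le e^{-\theta^2/2}$. Hence there are at most $2\theta^{-2}\log d$ moves, and the round uses at most $Cd^5$ values, all in $RB\subset\mathcal X$.

At the final point, write $\nabla\psi(c)=p_0u+p_\perp$ with $p_\perp=\sum_ip_iw_i$. Convexity gives $\langle\nabla\psi(c),c'-c\rangle\le4\eta$ for all the points $c'$. Therefore
$$|p_i|\le\theta\Big(p_0+\frac{4\eta}{\theta^2\rho}\Big)\le\theta\Big(p_0+\frac\tau4\Big),$$
and in particular $p_0\ge-\tau/4$.

If $p_0\le\tau/4$, then $|\nabla\psi(c)|\le\tau/2$. Since $B$ contains a minimizer and has diameter $2$, it follows that $c\in S$.

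If $p_0>\tau/4$, then $|p_\perp|\le2\sqrt d\,\theta p_0=p_0/(4d)$. Every $x\in B\cap\mathcal X$ removed by the cut satisfies
$$\psi(x)-\psi(c)\ge\langle\nabla\psi(c),x-c\rangle\ge p_0\Big(\frac1{2d}-\rho-\frac1{4d}\Big)\ge0 .$$
So if the cut removes a point of $S$, then $c\in S$.

After more than $20d^2\log(2/\tau)$ rounds, the ellipsoid is too small to contain $S$, and some candidate lies in $S$. The candidate with the smallest reported value is then within $\tau+2\eta\le2\tau$ of the minimum. □
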